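# Identification for single-index model with covariate measurement error of unknown distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Corrections for measurement error in single-index models usually take the error distribution from outside the sample. We ask whether the single-index structure can supply this information itself. Suppose that one covariate is measured once with error, and that the error distribution, the covariate distribution and the distribution of the response given the index are all unknown. Under a local completeness condition and mild regularity, the index parameter is identified unless the index, given the error-free covariates, follows a natural exponential family whose parameter is linear in those covariates. In that case, rival models differ by a normal component of the error. The regression error need not be independent of the covariates. For $k$ covariates with normal errors of unknown scale, we determine all models that keep their single-index form along the simulation-extrapolation (SIMEX) path. Outside this class, and under the completeness condition, at most $k$ error variances fit the data. This bound is attained.

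*AMS Subject Classifications*: primary 62G08; secondary 62E10

## 1 Introduction

A single-index model keeps a regression flexible while leaving only a univariate function to be estimated (Härdle, Hall and Ichimura, 1993). We write it as
$$Y=g(T)+\varepsilon,\qquad T=\beta^\top X+\theta^\top Z,\tag{1.1}$$
where $X\in\mathbb R^k$, $Z\in\mathbb R^{p-k}$, the link $g$ is unknown, and $E(\varepsilon\mid X,Z)=0$. The parameter $(\beta,\theta)$ is defined up to scale, and we assume $\beta\ne0$. The covariate $Z$ is observed exactly. In place of $X$ we observe
$$W=X+U,\tag{1.2}$$
where $U$ is independent of $(Y,X,Z)$.

Several corrections are available when there is outside information on $U$. Carroll and Li (1992) estimated the index from a calibrated surrogate. Li and Yin (2007) proved that calibration preserves dimension reduction spaces when the covariates and errors are normal. Liang and Wang (2005) treated errors in the linear part of a partially linear single-index model. Yang, Tong and Li (2016) adapted the SIMEX method of Cook and Stefanski (1994) to errors inside the index. They take $U$ to be normal, with a covariance matrix that is known or estimated from replicates. Both their simulation and their data example have one mismeasured covariate and one exact covariate.

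Identification without outside information goes back to Reiersøl (1950), who showed that the slope of a straight line is identified unless the latent covariate is normal. Schennach and Hu (2013) extended this to a nonparametric regression on one covariate. Gassiat, Le Corff and Lehéricy (2022) allowed arbitrary error distributions when the signal has tails lighter than normal. These results require an additive regression error that is independent of the covariate. Ben-Moshe, D'Haultfœuille and Lewbel (2017) used included exact covariates to identify additive and polynomial regressions. Hu, Shiu and Woutersen (2015) identified ratios of partial effects in index models under independence restrictions on covariates and errors. Hu and Schennach (2008) allowed a general response distribution by means of completeness, an idea that we also use, but they require an excluded instrument.

Independence of $\varepsilon$ excludes counts and heteroscedastic responses. Without it, an unrestricted regression is not identified, because $X=W$ and $U=0$ always fit the data. In model (1.1), however, a rival explanation must again have a single index. This leads to our question: does the single-index structure make the replicates unnecessary?

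Our answer has three parts. First, for $k=1$ we prove an analogue of Reiersøl's theorem in which the link, the response distribution and the error distribution are all unknown. It needs no instrument, no independence of $\varepsilon$ and no differentiability, and it allows heavy tails. The exceptional designs form an explicit class that is larger than the normal family. Second, for any $k$ we find all models that remain single-index as normal noise is added. This gives a necessary and sufficient condition where the invariance law of Li and Yin gives a sufficient one, and it yields the exact SIMEX extrapolant for these models. Third, we give a sharp bound on the number of normal error variances that are compatible with the data.

Section 2 describes the exceptional designs and states the theorems. Section 3 gives examples, and Section 4 concludes. The Appendix contains the proofs.

## 2 Main Results

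### 2.1 Methodology

A *model* consists of a distribution of $(Y,X,Z,U)$ and an index parameter. Two models are *equivalent* if they give the same distribution of $(Y,W,Z)$. A tilde marks the objects of a second model. When $k=1$ we normalize $\beta=1$.

We first construct equivalent models. Call the design *exponential with slope* $c$ if, for some measure $\nu$ and almost all $z$,
$$P(T\in dt\mid Z=z)=C(z)\,e^{t\,c^\top z}\,\nu(dt).\tag{2.1}$$
For scalar $Z$ this is the constant local dependence of Jones (1998). Jointly normal covariates are an example.

Let $n_\tau$ be the $N(0,\tau)$ density. It satisfies
$$e^{\zeta t}\,n_\tau(x-t-\tau\zeta)=e^{\zeta x-\tau\zeta^2/2}\,n_\tau(x-t).\tag{2.2}$$
Suppose that $k=1$, that (2.1) holds, and that $U=\tilde U+N$ with $N\sim N(0,\tau)$ independent of $\tilde U$. Put
$$\tilde X=X+N,\qquad \tilde\theta=\theta+\tau c,\qquad \tilde T=\tilde X+\tilde\theta^\top Z.\tag{2.3}$$
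By (2.2), the distribution of $T$ given $(\tilde X,Z)$ is proportional to $n_\tau(\tilde T-t)\nu(dt)$. It depends on $\tilde T$ alone, so (2.3) is again a single-index model. Our main theorem says that this is the only way to change $\theta$.

For general $k$, call the model *exceptional* if $E(Y\mid X,Z)$ is a function of an index $T$ that has the following properties in some orthogonal coordinates $X=(X_1,X_2)$. The block $X_2$ may be empty.

- **(E1)** $T$ is linear in $(X_1,Z)$, and $X_1$ and $X_2$ are independent given $Z$.
- **(E2)** $X_1=vT+LZ+G$ for a vector $v$ and a matrix $L$. Here $G$ is normal, with a possibly singular covariance matrix $\Omega$, and is independent of $(T,Z)$.
- **(E3)** Equation (2.1) holds.

For $k=1$ these conditions reduce to (2.1).

### 2.2 Identification properties

We use the following conditions.

- **(C1)** $Y$ and $(X,Z)$ are independent given $T$.
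- **(C2)** For almost all $z$, the distribution of $T$ given $Z=z$ has a square integrable density $f_z$.
- **(C3)** There is a Borel set $J$ with $P(T\in J)>0$ such that, if $E|\omega(T)|<\infty$ and $E\{\omega(T)\mid Y\}=0$, then $\omega(T)=0$ almost surely on $\{T\in J\}$.
- **(C4)** One of the following holds.
  - (i) The characteristic function of $U$ satisfies $|\varphi_U(s)|\asymp(1+|s|)^{a_0}\exp(-a_1|s|^{a_2})$ on $\mathbb R$, for some unknown $a_0\in\mathbb R$, $a_1\ge0$ and $a_2>0$.
  - (ii) $U$ is arbitrary, and $E\exp(aX^2)<\infty$ for some $a>0$.

*Remark 1.* Condition (C1) lets the distribution of $\varepsilon$ depend on the index in any way. Condition (C2) holds for bounded densities with any supports. Condition (C3) is a local form of completeness. It holds if $Y$ given $T$ has distribution $P_{g(T)}$, mixtures of the family $\{P_\mu\}$ are identifiable, and each value taken by $g$ on $J$ is taken only once on the support of $T$. The Poisson family and location families with nonvanishing characteristic function qualify, and the family need not be known. Condition (C4)(i) describes ordinary smooth and supersmooth errors (Fan, 1991) of unknown order. It covers $U=0$ and the normal, Laplace, gamma, logistic, stable and Student distributions. Condition (C4)(ii) covers bounded covariates.

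In Theorems 1 and 2, the two models being compared satisfy the same alternative of (C4). Their constants and their sets $J$ may differ.

**Theorem 1.** *Let $k=1$ and let $Z$ have a density.*

*(a) Suppose that two equivalent models satisfy (C1)–(C4) and that $\theta\neq\tilde\theta$. After interchanging the models if necessary, there are $x_0\in\mathbb R$ and $\tau>0$ such that*
$$\varphi_U(s)=e^{ix_0s-\tau s^2/2}\varphi_{\tilde U}(s),$$
*and both designs are exponential with slope $c=(\tilde\theta-\theta)/\tau$.*

*(b) Conversely, suppose that a model satisfies (C1)–(C3) and (2.1), and that $U$ has an $N(0,\tau)$ component. Then (2.3) is an equivalent model satisfying (C1)–(C3).*

*In particular, if the true model satisfies (C1)–(C4) and its error is nondegenerate normal, then $\theta$ is identified if and only if the design is not exponential with a nonzero slope.*

Thus knowing that the error is normal does not help to identify $\theta$: the same designs are exceptional with or without this knowledge. The next theorem also recovers the link and the error distribution. It allows $Z$ to be discrete, and even binary.

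**Theorem 2.** *Let $k=1$, and suppose that $Z$ is not concentrated on an affine hyperplane. Let two equivalent models satisfy (C1)–(C4), with $J=\mathbb R$ and with densities $f_z,\tilde f_z$ that are positive almost everywhere. Then at least one of the following holds.*

*(a) $\tilde\theta=\theta$, and $(Y,\tilde X,Z,\tilde U)$ is distributed as $(Y,X+x_0,Z,U-x_0)$ for a constant $x_0$.*

*(b) In both models, every log likelihood ratio $\log(f_{z_1}/f_{z_0})$ is the sum of a linear function and a periodic function, with one period common to almost all $z_0,z_1$.*

A location normalization, such as $EU=0$, removes the constant $x_0$.

*Remark 2.* Identification gives consistent estimation in the usual way. Take a class of models as in Theorem 1(a) that contains the truth, and suppose that it is compact under convergence of $\theta$ and weak convergence of distributions. Minimize the bounded Lipschitz distance between the fitted and empirical distributions of $(Y,W,Z)$. Almost surely, every limit point of the minimizers is equivalent to the truth. Hence $\hat\theta\to\theta$ unless the design is exponential with a nonzero slope.

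We now allow any $k$ and assume $U\sim N(0,\sigma^2I_k)$ with $\sigma^2\ge0$ unknown. After a linear change of coordinates, this covers every error covariance matrix that is known up to scale. In Theorems 3 and 4 we assume that $Z$ is absent or has a density, that $E|Y|<\infty$, and that $E(Y\mid X,Z)$ is not a function of $Z$ alone.

Let $X_\tau$ be $X$ plus independent $N(0,\tau I_k)$ noise. The SIMEX covariate at level $\lambda$ corresponds to $\tau=(1+\lambda)\sigma^2$. Let $\mathcal T$ be the set of $\tau>0$ for which $E(Y\mid X_\tau,Z)$ is a function of one linear combination of $(X_\tau,Z)$.

**Theorem 3.** *The following are equivalent: (i) $\mathcal T$ has an accumulation point in $(0,\infty)$; (ii) $\mathcal T=(0,\infty)$; (iii) the model is exceptional. In this case an index at level $\tau$ is*
$$\gamma_\tau^\top X_{\tau,1}+(c-L^\top\gamma_\tau)^\top Z,\qquad \gamma_\tau=(\Omega+\tau I)^{-1}v.\tag{2.4}$$

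Theorem 3 uses none of (C1)–(C4). It shows that if the model fitted by SIMEX is correct along the whole path, then the direction of the index follows a rational curve that does not depend on the link.

Let $\mathcal V$ be the set of values of $\sigma^2$ over all equivalent models (1.1)–(1.2) with $N(0,\sigma^2I_k)$ errors. Let $\mathcal V_0$ be the subset that arises from models satisfying (C1)–(C3). Each value of $\sigma^2$ determines the distribution of $(Y,X,Z)$, and hence the regression function.

**Theorem 4.** *If the true model is exceptional, then $\mathcal V\supset[0,\sigma^2]$. Otherwise $\mathcal V$ is countable and $\mathcal V_0$ has at most $k$ elements. The bound $k$ is attained for every $k$. There is no finite bound on the size of $\mathcal V$ over nonexceptional models, even for $k=1$.*

## 3 Illustrative studies

### 3.1 Common designs

**Example 1.** Let $k=1$ and $X=\mu(Z)+e$, where $e$ is independent of $Z$. Under the conditions of Theorem 1(a), $\theta$ is identified unless $e$ is normal and $\mu$ is affine. Indeed, (2.1) with $c\ne0$ makes uncountably many translates of the density of $e$ into exponential tilts of it, and Lemma 2 applies. This recovers Reiersøl's condition with an unknown link.

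Outside location designs, nonnormality is not enough. If $T$ given $Z=z>0$ is gamma with shape 2 and rate $z$, then (2.1) holds with $c=-1$.

**Example 2.** The simulation of Yang, Tong and Li (2016) has independent standard normal covariates and $\theta=\sqrt2$. Its design is exponential with $c=\theta$, so outside knowledge of $\sigma^2$ is indispensable there.

By (2.3), the ratio of the two coefficients at level $\tau$ is $\sqrt2(1+\tau)$, and linear extrapolation of this ratio is exact. The first coordinate of the unit index vector is $\{1+2(1+\tau)^2\}^{-1/2}$, for which no polynomial extrapolant is exact. For $\sigma=0.2,0.4,0.6$, this formula gives the naive biases $-0.015,-0.057,-0.116$. Their Table 1 reports $-0.019,-0.050,-0.109$ for $n=150$ with the rule-of-thumb bandwidth.

### 3.2 Sharpness

**Example 3.** Let $k\ge2$, let $Z$ be absent, and fix $0<\tau_1<\dots<\tau_{k-1}<\sigma^2$. Let $Q$ be diagonal with distinct positive entries $q_i$. Put $\beta=(1,\dots,1)^\top$ and $M_\tau=(I+\tau Q)^{-1}$. By partial fractions there is a vector $b$ such that
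$$b^\top M_\tau\beta=\prod_{j=1}^{k-1}(\tau-\tau_j)\Big/\prod_{i=1}^k(1+\tau q_i).$$
Since $\beta^\top M_\tau\beta>0$, the vector $b$ is not parallel to $\beta$.

Let $X$ have density proportional to $(2+\cos b^\top x)e^{-x^\top Qx/2}$, and let $Y=\beta^\top X+\varepsilon$ with independent normal $\varepsilon$. Given $X_\tau=w$, the density of $X$ is proportional to $2+\cos b^\top x$ times the $N(M_\tau w,\tau M_\tau)$ density. Therefore
$$E(Y\mid X_\tau=w)=\beta^\top M_\tau w-\tau\,b^\top M_\tau\beta\,\frac{\kappa\sin(b^\top M_\tau w)}{2+\kappa\cos(b^\top M_\tau w)},\qquad \kappa=e^{-\tau b^\top M_\tau b/2}.$$
The gradient has a fixed direction exactly when $\tau$ is one of the $\tau_j$. By Theorem 3, the model is not exceptional.

At $\tau=\tau_j$, the variables $\beta^\top X$ and $b^\top X$ are independent under the normal factor. Hence $Y$ given $X_\tau=w$ is normal with mean $\beta^\top M_\tau w$ and constant variance, and (C1)–(C3) hold. So $\mathcal V_0$ contains the $k$ values $\sigma^2,\sigma^2-\tau_1,\dots,\sigma^2-\tau_{k-1}$.

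**Example 4.** This example uses a periodic perturbation, as in Stieltjes's example for the moment problem. Let $k=1$, $\theta=0$ and $\sigma^2=m$ for an integer $m\ge2$. Let $Z$ be uniform on $(0,1)$, let $Y$ be binary with odds $e^X$, and let
$$f_z(t)\propto(1+e^t)(1+z\cos2\pi mt)\,e^{zt-t^2/2}.$$
This design is not exponential. Put $a=\tau/(1+\tau)$, $\mu=(w+\tau z)/(1+\tau)$ and $\kappa=e^{-2\pi^2m^2a}$. The odds of $Y=1$ given $X_\tau=w$ and $Z=z$ are
$$e^{\mu+a/2}\,\frac{1+z\kappa\cos2\pi m(\mu+a)}{1+z\kappa\cos2\pi m\mu}.$$
The fraction equals one when $\tau=j/(m-j)$ for $j=0,\dots,m-1$. We obtain $m$ equivalent models with different variances and different index parameters. All of them satisfy (C1), (C2) and (C4). Thus (C3) cannot be dropped from Theorem 1, and $\mathcal V$ can be arbitrarily large.

## 4 Conclusion

With one mismeasured covariate and at least one exact covariate, the single-index structure can replace knowledge of the error distribution. Under (C1)–(C4), the only obstruction to identifying the index is the transfer of a normal component between the error and the covariate in an exponential design. With normal errors of unknown scale, a continuum of variances fits the data precisely for the models that remain single-index along the SIMEX path.

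These are identification results, and we have not obtained rates of convergence. We also do not know whether (C4) can be removed from Theorem 1. For $k\ge2$, the case of a completely unknown error covariance matrix remains open.

## Appendix

We write $\hat f(s)=\int e^{ist}f(t)\,dt$ and define $\check\xi$ by $\xi(t)=\int e^{ist}\check\xi(s)\,ds$. Relations between functions or subsets of $\mathbb R$ hold up to Lebesgue null sets, and $|F|$ is the Lebesgue measure of $F$. The variable $z$ ranges over a set of probability one.

A bounded function $r$ is the Fourier transform of a tempered distribution $\rho$. The associated operator
$$R\xi(t)=\int e^{ist}r(s)\check\xi(s)\,ds$$
is bounded on $L^2$ and commutes with translations. For test functions, $R\xi(t)=\langle\rho,\xi(t+\cdot)\rangle$. If $\xi\in L^2$ has compact support, then $R\xi$ vanishes outside $\operatorname{supp}\xi-\operatorname{supp}\rho$.

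We use Wiener's theorem in the following form (Rudin, 1991, Theorem 9.3): if $\Phi\in L^1$ and $\int r(s+u)\Phi(s)\,ds=0$ for all $u$, then $\hat\Phi=0$ on $\operatorname{supp}\rho$. The first lemma lets us treat $R$ as if it had a pointwise kernel. Related links between operator supports and harmonic analysis appear in Froelich (1988).

**Lemma 1.** *Let $a_1,a_2,b_1,b_2\in L^2$, and suppose that $\sum_jb_jR(a_j\phi)=0$ for every bounded $\phi$. Then, for each $x\in\operatorname{supp}\rho$, we have $\sum_jb_j(t)a_j(t+x)=0$ for almost all $t$.*

**Proof:** Fix a bounded $\psi$ and put $\Phi=\sum_j\check a_j\widehat{\psi b_j}\in L^1$. Take $\phi(t)=e^{iut}$, multiply the hypothesis by $e^{-iut}\psi(t)$, and integrate. Parseval's identity gives $\int r(s+u)\Phi(s)\,ds=0$ for all $u$. By Wiener's theorem,
$$0=\hat\Phi(x)=\int\psi(t)\sum_jb_j(t)a_j(t+x)\,dt.$$
Since $\psi$ is arbitrary, the lemma follows. ∎

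The next lemma is a version for distributions of a classical fact about location families (see Ferguson, 1962).

**Lemma 2.** *Let $\rho\ne0$ be a real tempered distribution with bounded Fourier transform. Suppose that $\rho(x-d)=\kappa_de^{\lambda_dx}\rho(x)$, with $\kappa_d>0$ and $\lambda_d$ real, for uncountably many $d$. Then $\rho$ is a multiple of a normal density with some variance $\tau>0$, and $\lambda_d=d/\tau$.*

**Proof:** Translating by $d$ and $d'$ in both orders gives $\lambda_dd'=\lambda_{d'}d$. Hence $\lambda_d=\alpha d$ for a constant $\alpha$.

Put $\rho^*=e^{\alpha x^2/2}\rho$. For each of the given $d$, the translate $\rho^*(\cdot-d)$ is a real multiple of $\rho^*$. The translations with this property form a closed uncountable subgroup of $\mathbb R$, which must be $\mathbb R$. Differentiation gives $(\rho^*)'=m\rho^*$ for a real $m$, so $\rho=Ce^{mx-\alpha x^2/2}$. This is tempered with bounded Fourier transform only if $\alpha>0$. ∎

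**Lemma 3.** *Let $\mu,\nu$ be finite signed measures with $(\mu*n_\tau)(x-\tau\zeta)=Ce^{\zeta x}(\nu*n_\tau)(x)$ for all $x$. Then $\mu(dt)=Ce^{\tau\zeta^2/2+\zeta t}\nu(dt)$.*

**Proof:** By (2.2), the measure $\eta=e^{-\tau\zeta^2/2-\zeta t}\mu-C\nu$ satisfies $\eta*n_\tau=0$. Hence the Laplace transform of $e^{-t^2/(2\tau)}\eta$ vanishes, and $\eta=0$. ∎

For two equivalent models with $k=1$, put $h(z)=(\tilde\theta-\theta)^\top z$. For bounded $\chi$, put $\psi(t)=E\{\chi(Y)\mid T=t\}$, and define $\tilde\psi$ in the same way in the second model.

**Lemma 4.** *Suppose that both models satisfy (C1)–(C3) and the same alternative of (C4). After interchanging them if necessary, there is a bounded continuous $r$ with $r(0)=1$, $r(-s)=\overline{r(s)}$ and $\varphi_U=r\varphi_{\tilde U}$, such that*
$$\widehat{\tilde\psi\tilde f_z}(s)=r(s)e^{ish(z)}\,\widehat{\psi f_z}(s)\qquad\text{for all }\chi,s,z.\tag{A.1}$$

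**Proof:** Computing $E\{\chi(Y)e^{is(W+\tilde\theta^\top Z)}\mid Z=z\}$ in both models gives
$$\varphi_{\tilde U}(s)\,\widehat{\tilde\psi\tilde f_z}(s)=\varphi_U(s)e^{ish(z)}\,\widehat{\psi f_z}(s).\tag{A.2}$$
By uniqueness of regular conditional distributions, one null set of $z$ serves for all $\chi$ and $s$. Under (C4)(i), one of $\varphi_U/\varphi_{\tilde U}$ and its reciprocal is bounded, and the lemma follows.

Under (C4)(ii) we follow the factorization argument of Gassiat, Le Corff and Lehéricy (2022). The transforms of $\psi f_z$ and $\tilde\psi\tilde f_z$ are entire of order at most 2. Hence $r=\varphi_U/\varphi_{\tilde U}$, defined near zero, has a meromorphic continuation for which (A.1) holds on $\mathbb C$.

A pole at $s_0$ would give $\int\psi(t)e^{is_0t}f_z(t)\,dt=0$ for all $\chi$ and $z$. By (C3), every $f_z$ would then vanish on $J$, which is impossible. A zero is excluded in the same way, using the second model. Thus $r$ is entire, has no zeros, and has order at most 2.

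Hadamard's theorem and the symmetry of $r$ give $r(s)=e^{ix_0s-\tau s^2/2}$ with $x_0$ and $\tau$ real. We interchange the models if $\tau<0$. Finally, (A.1) and (A.2) give $\varphi_U=r\varphi_{\tilde U}$ outside the isolated zeros of $\hat f_z$, and hence on all of $\mathbb R$. ∎

For the last lemma, let $\ell(w,z)$ be the log density of $X_\tau$ given $Z=z$. Gradients are taken in $w$.

**Lemma 5.** *Fix $\tau>0$. Suppose that $E(Y\mid X_\tau=w,Z=z)=H(V)$, where $V=\gamma^\top w+\delta^\top z$ and $\|\gamma\|=1$. Suppose also that a subspace $\mathcal E$ containing $\gamma$ is spanned by vectors $d$, each of which satisfies*
$$d^\top\nabla\ell=d_1^\top w+d_2^\top z+K_d(V)\tag{A.3}$$
*for some $d_1\in\mathcal E$, some vector $d_2$ and some function $K_d$. Then the model is exceptional.*

**Proof:** We first establish (E1)–(E3) for $X_\tau$, and then remove the noise.

Write $w=(w_1,w_2)\in\mathcal E\times\mathcal E^\perp$. By (A.3), $\nabla_{w_1}\ell=Pw_1+Mz+K(V)$ for matrices $P,M$ and a smooth vector function $K$. The Hessian $P+K'(V)\gamma^\top$ is symmetric, so $K'(V)-K'(0)$ is a multiple of $\gamma$. Integration gives
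$$\ell=\text{a quadratic polynomial in }(w_1,z)+A(V)+B(w_2,z)$$
for some functions $A$ and $B$.

Substitute $w_1=(V-\delta^\top z)\gamma+\xi$ with $\xi\perp\gamma$. By integrability, the quadratic part in $\xi$ is negative definite. After completing the square in $\xi$, the remaining terms have the form $A_1(V)+Vc^\top z+B_1(w_2,z)$. Hence $X_\tau$ satisfies (E1)–(E3) with index $V$, and
$$X_{\tau,1}=vV+L_0Z+\mu+G_0,\qquad \gamma^\top v=1,\quad \gamma^\top G_0=0,$$
where $G_0$ is centered normal.

Put $C=\operatorname{cov}(G_0)-\tau I$ on $\mathcal E$, and let $E_z$ denote expectation given $Z=z$. Dividing by the characteristic function of the added noise gives, for $j=0,1$,
$$E_z(Y^je^{is^\top X})=E_z\{H(V)^je^{i(s_1^\top v)V}\}\,e^{is_1^\top(L_0z+\mu)-s_1^\top Cs_1/2}\,E_z(e^{is_2^\top X_2}).\tag{A.4}$$
Take $j=0$ and $s_2=0$. Since the left side is bounded, $C$ is nonnegative definite on $v^\perp$. Suppose that $s_0\perp v$ and $s_0^\top Cs_0=0$. Then $s_0^\top X_1$ is constant given $Z$, so the modulus of (A.4) is unchanged when $s_0$ is added to $s_1$. Taking $s_1$ near zero gives $Cs_0=0$.

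It follows that $b^\top Cb$ attains a minimum $-\kappa$ on $\{b:b^\top v=1\}$, say at $b_0$. We have $Cb_0=-\kappa v$, and comparison with $b=\gamma$ gives $\kappa\ge\tau$. The matrix $\Omega=C+\kappa vv^\top$ annihilates $b_0$ and is nonnegative definite on $v^\perp$, so it is nonnegative definite.

Put $T_0=b_0^\top(X_1-L_0Z-\mu)$. Taking $s=(ub_0,0)$ in (A.4) gives
$$E_z(Y^je^{iuT_0})\,e^{-\kappa u^2/2}=E_z\{H(V)^je^{iuV}\}.\tag{A.5}$$
Therefore (A.4) remains true with $(H(V),V,C)$ replaced by $(Y,T_0,\Omega)$.

Since $b_0^\top v=1$ and $\Omega b_0=0$, the case $j=0$ shows that $X_1=vT_0+L_0Z+\mu+G$. Here, given $Z$, the variables $T_0$, $G$ and $X_2$ are independent and $G\sim N(0,\Omega)$. The case $j=1$ and uniqueness of Fourier transforms give $E(Y\mid X,Z)=E(Y\mid T_0,Z)$.

Finally, fix $z_0$, and put $T=T_0-\kappa c^\top(Z-z_0)$ and $\zeta=c^\top(z-z_0)$. Define $\nu_{j,z}(dt)=E_z(Y^j;T\in dt)$. By (A.5) and property (E3) of $V$,
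$$(\nu_{j,z}*n_\kappa)(x-\kappa\zeta)=C_ze^{\zeta x}(\nu_{j,z_0}*n_\kappa)(x),$$
where $C_z$ does not depend on $j$. Lemma 3 gives $\nu_{j,z}=C_z'e^{\zeta t}\nu_{j,z_0}$. The case $j=0$ is (E3). Comparing the two cases shows that $E(Y\mid T,Z)$ depends on $T$ only. After dropping the additive constant in $T$, we have (E1)–(E3). ∎

**Proof of Theorem 1:** (a) Take $r$ from Lemma 4. Let $\rho_z$ and $R_z$ be the distribution and the operator associated with $r(s)e^{ish(z)}$. Put $S=\operatorname{supp}\rho$ and $S_z=\operatorname{supp}\rho_z=S+h(z)$. Also put $D_z=\{t\in J:f_z(t)>0\}$.

By (A.1) and Parseval's identity, $\int\tilde\psi\tilde f_z\xi=\int\psi f_zR_z\xi$ for all $\xi\in L^2$. Suppose that $\xi_0,\xi_1\in L^2$ satisfy $\xi_0\tilde f_{z_0}=\xi_1\tilde f_{z_1}$. Then the integrable function $f_{z_0}R_{z_0}\xi_0-f_{z_1}R_{z_1}\xi_1$ is orthogonal to every $\psi$. It also vanishes where the marginal density of $T$ vanishes. Hence (C3) gives
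$$f_{z_0}R_{z_0}\xi_0=f_{z_1}R_{z_1}\xi_1\ \text{ on }J\qquad\text{whenever }\ \xi_0\tilde f_{z_0}=\xi_1\tilde f_{z_1}.\tag{A.6}$$

*Step 1: $S=\mathbb R$.* In (A.6) take $z_0=z$, $\xi_1=0$ and $\xi_0=\phi1_I$, where $\phi$ is bounded and $I$ is a bounded subset of $\{\tilde f_z=0\}$. Lemma 1 gives
$$\tilde f_z>0\ \text{ on }D_z+x\qquad\text{for every }x\in S_z.\tag{A.7}$$

For each ball in a countable base of $L^1$, consider the set of values $h(z)$ for which $\tilde f_z$ lies in the ball. Only countably many points of this set are isolated from the left or from the right. Since $\theta\ne\tilde\theta$, the variable $h(Z)$ has no atoms. We can therefore choose $z_0$ with $|D_{z_0}|>0$ such that $h(z_0)$ is none of these points. Then there are points $z_1$ for which $\|\tilde f_{z_1}-\tilde f_{z_0}\|_1$ and $h(z_1)-h(z_0)$ are arbitrarily small, and the latter difference has either prescribed sign.

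Suppose that $S\ne\mathbb R$. The nonempty closed set $S_{z_0}$ then contains an endpoint $x$ of a complementary interval. By (A.7) and the choice of $z_0$, there is a $z_1$ with $x\notin S_{z_1}$ and $\int_{D_{z_0}+x}\tilde f_{z_1}>0$.

Choose $F\subset D_{z_0}$ of positive measure and of diameter less than $\operatorname{dist}(x,S_{z_1})$, such that $\tilde f_{z_1}>0$ and $\tilde f_{z_0}/\tilde f_{z_1}$ is bounded on $F+x$. Take $\xi_0=\phi1_{F+x}$, and let $\xi_1=\xi_0\tilde f_{z_0}/\tilde f_{z_1}$ on $F+x$ and zero elsewhere. The bound on the diameter gives $R_{z_1}\xi_1=0$ on $F$. By (A.6), $1_FR_{z_0}(\phi1_{F+x})=0$ for every bounded $\phi$. Lemma 1 at the point $x$ gives $|F|=0$, a contradiction.

*Step 2: the supports do not depend on $z$.* Let $z_0,z_1$ be arbitrary. Choose a bounded set $I$ of positive measure on which $\tilde f_{z_1}>0$ and $\tilde f_{z_0}/\tilde f_{z_1}$ is bounded. By (A.6), $f_{z_0}R_{z_0}(\phi1_I)=0$ on $D_{z_0}\setminus D_{z_1}$ for every bounded $\phi$.

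By Lemma 1 and Step 1, every translate of $D_{z_0}\setminus D_{z_1}$ meets $I$ in a null set. Fubini's theorem shows that $D_{z_0}\setminus D_{z_1}$ is null. Thus all $D_z$ equal one set $D$ with $|D|>0$. By (A.7), every $\tilde f_z$ is positive almost everywhere.

*Step 3: the likelihood ratios are exponential.* Put $A=\tilde f_{z_1}/\tilde f_{z_0}$ on $\mathbb R$ and $B=f_{z_1}/f_{z_0}$ on $D$. By (A.6),
$$R_{z_0}(A\xi)=B\,R_{z_1}\xi\ \text{ on }D\qquad\text{whenever }\xi,A\xi\in L^2.\tag{A.8}$$
Write $A_y=A(\cdot+y)$ and $B_y=B(\cdot+y)$. By translation invariance, (A.8) also holds with $(A_y,B_y,D-y)$ in place of $(A,B,D)$. Eliminating $R_{z_1}\xi$ gives
$$B_yR_{z_0}(A\xi)=B\,R_{z_0}(A_y\xi)\quad\text{on }D\cap(D-y).$$
Apply Lemma 1 after restricting $A,A_y$ and $B,B_y$ to bounded sets on which they are bounded, and let these sets increase. For every $y$ and every $x\in S_{z_0}$ we obtain
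$$\frac{B(t+y)}{B(t)}=\frac{A(t+x+y)}{A(t+x)}\qquad\text{for almost all }t\in D\cap(D-y).\tag{A.9}$$

For small $|y|$, the set $D\cap(D-y)$ has positive measure. Since $S_{z_0}=\mathbb R$, Fubini's theorem shows that $A_y/A$ is constant for these $y$, and hence for all $y$. The constant is a positive, measurable and multiplicative function of $y$, so it equals $e^{\lambda y}$ for some $\lambda$. Thus $A(x)=A_0e^{\lambda x}$. By (A.9) and Fubini's theorem, $B(t)=B_0e^{\lambda t}$ on $D$.

*Step 4: $\rho$ is normal.* For $\xi\in C_c^\infty$, both sides of (A.8) are now restrictions of continuous functions. They therefore agree at a fixed density point of $D$, for every such $\xi$. This says that
$$\rho_{z_1}=(A_0/B_0)\,e^{\lambda x}\rho_{z_0}.$$
Fix $z_0$ and vary $z_1$. The distribution $\rho_{z_1}$ is the translate of $\rho_{z_0}$ by $h(z_1)-h(z_0)$, which takes uncountably many values. By Lemma 2 and $r(0)=1$, the distribution $\rho$ is $N(x_0,\tau)$ for some $x_0$ and $\tau>0$. Moreover, $\lambda=c^\top(z_1-z_0)$ with $c=(\tilde\theta-\theta)/\tau$.

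The formula for $A$ now shows that the second design is exponential with slope $c$. By (A.1), $\tilde f_z(x)=(f_z*n_\tau)(x-x_0-h(z))$. Lemma 3, with $\zeta=c^\top(z-z_0)$, shows that the first design is also exponential with slope $c$.

(b) The calculation after (2.3) gives (C1). Condition (C2) holds because the new conditional densities are bounded.

For (C3), note from (2.2) that $(T,\tilde T)$ has a joint distribution of the form $\nu(dt)n_\tau(x-t)b(x)\,dx$. Suppose that $E\{\omega(\tilde T)\mid Y\}=0$. Since $Y$ and $\tilde T$ are independent given $T$, condition (C3) for the first model gives $E\{\omega(\tilde T)\mid T\}=0$ on $\{T\in J\}$. Hence the Laplace transform of $\omega(x)b(x)e^{-x^2/(2\tau)}$ converges absolutely and vanishes on a set of positive Lebesgue measure. By analyticity, $\omega b=0$, which proves (C3).

If $U$ is normal, then $\tilde U$ is normal, and either alternative of (C4) passes to the new model. This proves the last assertion. ∎

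**Proof of Theorem 2:** The derivation of (A.6) did not use a density for $Z$ or the inequality $\theta\ne\tilde\theta$. By positivity, (A.8) and (A.9) follow as before, with $D=\mathbb R$.

Suppose that $S$ contains two points at distance $d>0$. By (A.9), both $A_y/A$ and $B_y/B$ have period $d$ for every $y$. Equivalently, $A_d/A$ and $B_d/B$ are invariant under all translations, and hence constant. This gives (b).

Otherwise $S=\{x_0\}$. Since $r$ is bounded and $r(0)=1$, we have $r(s)=e^{ix_0s}$, so $R_z\xi=\xi(\cdot+x_0+h(z))$. Taking $\xi$ with small support in (A.8) forces $h(z_1)=h(z_0)$. Thus $h(Z)$ is constant, and $\tilde\theta=\theta$. Lemma 4 now gives (a). ∎

**Proof of Theorem 3:** Assume (iii). By (E1)–(E3), the distribution of $T$ given $X_\tau=w$ and $Z=z$ is proportional to
$$\exp\big[t\{c^\top z+\gamma_\tau^\top(w_1-Lz-EG)\}-t^2\gamma_\tau^\top v/2\big]\,\nu(dt).$$
This gives (ii) and (2.4). Clearly (ii) implies (i).

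Assume (i). Let $u=e^\ell$ be the density of $X_\tau$ given $Z=z$, and let $m(\tau,w,z)=E(Y\mid X_\tau=w,Z=z)$. Both $u$ and $mu$ are normal convolutions of finite measures. They are therefore real analytic in $(\tau,w)$ and solve the heat equation $\partial_\tau=\Delta/2$.

Take distinct $\tau_n\to\tau_0>0$ with
$$m(\tau_n,w,z)=H_n(\gamma_n^\top w+\delta_n^\top z).$$
If $m(\tau,\cdot,z)$ is constant for one $\tau$, then injectivity of normal convolution makes $E(Y\mid X,Z=z)$ constant. By the standing assumption, we may therefore take $\|\gamma_n\|=1$ and $H_n$ continuous and nonconstant. It follows that $m(\tau,\cdot,z)$ is nonconstant for every $\tau$ and $z$. Passing to a subsequence, let $\gamma_n\to\gamma_0$. Then $m(\tau_0,\cdot,z)$ is a function of $\gamma_0^\top w$.

*Step 1: the vectors $\delta_n$ are bounded.* For each $z$, $H_n(t+\delta_n^\top z)$ converges to the nonconstant function $m(\tau_0,t\gamma_0,z)$ of $t$. Hence there are rationals $t_1,t_2,a$, an integer $n_0$ and a set $F$ of positive probability such that
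$$H_n(t_1+\delta_n^\top z)<a<H_n(t_2+\delta_n^\top z)\qquad(z\in F,\ n\ge n_0).$$
Since $Z$ has a density, $F-F$ contains a ball about the origin, by Steinhaus's theorem. If $\|\delta_n\|$ were large, there would be $z,z'\in F$ with $t_1+\delta_n^\top z=t_2+\delta_n^\top z'$. This contradicts the inequalities. So we may assume that $\delta_n\to\delta_0$.

*Step 2: the indices lie on an analytic path.* Fix $z_0$ and a point $w_0$ with $\nabla m(\tau_0,w_0,z_0)\ne0$. Normalizing $\nabla m(\tau,w_0,z_0)$, with the appropriate sign, gives an analytic unit vector $\gamma(\tau)$ with $\gamma(\tau_n)=\gamma_n$ for large $n$.

Choose $z_1,\dots,z_{p-k}$ so that the vectors $z_i-z_0$ form a basis. At $\tau=\tau_n$, the equation
$$m(\tau,w_0-y\gamma(\tau),z_i)=m(\tau,w_0,z_0)$$
has the solution $y=\delta_n^\top(z_i-z_0)$. At the limit of these solutions, the derivative in $y$ is $-\gamma_0^\top\nabla m(\tau_0,w_0,z_0)\ne0$. The implicit function theorem gives an analytic $\delta(\tau)$ with $\delta(\tau_n)=\delta_n$ for large $n$.

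Put $V=\gamma(\tau)^\top w+\delta(\tau)^\top z$. The identity
$$m(\tau,w,z)=m\big(\tau,\{V-\delta(\tau)^\top z_0\}\gamma(\tau),z_0\big)=:H(\tau,V)$$
holds at $\tau_n$ for all large $n$. By analyticity it holds on an interval about $\tau_0$.

*Step 3: differentiation along the path.* Let $\mathcal L=\partial_\tau-\Delta/2-(\nabla\ell)^\top\nabla$. The heat equations give $\mathcal Lm=0$ and $\mathcal L\nabla\ell=0$. For smooth $K$, with primes denoting derivatives in $V$,
$$\mathcal L\{K(\tau,V)\}=\partial_\tau K-K''/2+K'\,\mathcal LV.$$
Take $K=H$. Since $H'(\tau,\cdot)$ has isolated zeros, continuity shows that $\mathcal LV$ is a smooth function of $(\tau,V)$. By the same formula, so is $\mathcal L^jV$ for every $j$. On the other hand, induction gives
$$\mathcal L^jV=\gamma^{(j)}(\tau)^\top w+\delta^{(j)}(\tau)^\top z-j\,\gamma^{(j-1)}(\tau)^\top\nabla\ell,\qquad j\ge1.$$
Thus (A.3) holds at $\tau_0$ with $\mathcal E=\operatorname{span}\{\gamma^{(j)}(\tau_0):j\ge0\}$. Lemma 5 gives (iii). ∎

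**Proof of Theorem 4:** Suppose that two equivalent models have variances $\tilde\sigma^2<\sigma^2$. Comparing characteristic functions shows that $(Y,\tilde X,Z)$ is distributed as $(Y,X_\tau,Z)$ with $\tau=\sigma^2-\tilde\sigma^2$. By Theorem 3, one of the models is exceptional if and only if the other is. Theorem 3 also gives $\mathcal V\supset[0,\sigma^2]$ in the exceptional case.

If $\mathcal V$ is uncountable, it has an accumulation point strictly below one of its elements. The model with that variance satisfies (i) of Theorem 3. Hence the true model is exceptional.

Now suppose that $\mathcal V_0$ contains $k+1$ values $\sigma_0^2<\dots<\sigma_k^2$. Let $V=\gamma^\top w+\delta^\top z$, with $\|\gamma\|=1$, be the index of model 0. Let $\ell$ be the log density of its latent covariate given $Z$.

Fix $j\ge1$, and let $T_j$ be the index of model $j$, with coefficients $(\beta_j,\theta_j)$. The latent covariate of model 0 is that of model $j$ plus noise of variance $\tau_j=\sigma_j^2-\sigma_0^2$. Let $\pi(dt\mid w,z)$ be the distribution of $T_j$ given this noisy covariate and $Z$.

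By (C1) in both models, the mixture $\int P(Y\in\cdot\mid T_j=t)\,\pi(dt\mid w,z)$ depends only on $V$. By continuity, this holds for all $w$. Apply (C3) to the difference of two measures $\pi(\cdot\mid w,z)$ with the same value of $V$. It shows that the restriction of $\pi$ to $J$ depends only on $V$, and we may take $J$ bounded.

Thus $\pi_i=\int_Jt^i\pi(dt\mid w,z)$ is a smooth function of $V$ for $i=0,1$. Also $\pi_0>0$, since for some $z$ it is positive for all $w$. Differentiating the normal kernel gives
$$\tau_j\beta_j^\top\nabla\pi_0=\pi_1-\pi_0E(T_j\mid w,z),$$
so $E(T_j\mid w,z)$ is a function of $V$. By Tweedie's formula (Efron, 2011), this conditional mean equals $\beta_j^\top(w+\tau_j\nabla\ell)+\theta_j^\top z$. Therefore
$$\beta_j^\top\nabla\ell=-(\beta_j^\top w+\theta_j^\top z)/\tau_j+K_j(V),\qquad j=1,\dots,k.\tag{A.10}$$

Let $\mathcal E=\operatorname{span}(\beta_1,\dots,\beta_k)$. We claim that $\gamma\in\mathcal E$. This is clear if the $\beta_j$ are linearly independent. Otherwise take a nontrivial relation $\sum_ja_j\beta_j=0$ with minimal support. It involves at least two indices and is unique up to scale on that support. Since the $\tau_j$ are distinct, $\sum_ja_j\beta_j/\tau_j\ne0$. By (A.10), this vector is the gradient of a function of $V$, and hence a multiple of $\gamma$. This proves the claim.

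Lemma 5, applied to model $k$ at level $\tau_k$, shows that this model is exceptional. Hence the true model is exceptional as well.

For $k=1$, any nonexceptional model satisfying (C1)–(C3) attains the bound. Example 3 attains it for $k\ge2$, and Example 4 proves the last assertion. ∎
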